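# $(H,\varphi)$-Monotonicity of Injective Linear Operators and Ellipsoidal Norms in Semi-inner Product Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask in which semi-inner product spaces every injective bounded linear operator is $(H,\varphi)$-monotone for some Lipschitz continuous $\varphi$ with trivial kernel. For separable, infinite-dimensional real Banach spaces that are reflexive, smooth and strictly convex, we prove that this happens exactly when the unit sphere coincides with an ellipsoid in some weak neighbourhood of the origin. Further, if such a space is not isomorphic to a Hilbert space, then for a generic norm limit $A$ of finite-rank operators, every monotone mapping $\varphi\circ A$ with $\varphi$ Lipschitz is constant. Strict convexity cannot be omitted. Furthermore, we find the best constant with which $\eta$-monotonicity can be achieved for all injective operators on $l^p$ and $L^p[0,1]$, $1<p<\infty$, and we apply the characterization to nonexpansive iterative algorithms.

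*2020 Mathematics Subject Classification.* Primary 47H06, 46C15; Secondary 46C50, 47J25.

*Keywords.* $(H,\varphi)$-$\eta$-monotone operator, Generalized resolvent operator, Semi-inner product spaces, Contractive projection, Iterative algorithm.

## 1. Introduction

The resolvent operator technique applies to an inclusion $0\in M(x)$ when $M$ has a suitable monotonicity property. If $M$ lacks it, one may pass to the equivalent inclusion $0\in\varphi\circ M(x)$, where $\varphi$ vanishes only at the origin. For example, $A^*A$ is monotone for every bounded linear operator $A$ on a Hilbert space. This underlies the normal equations and the iteration of Landweber [12].

In 2010, Luo and Huang [14] built such a mapping $\varphi$ into their definition of $(H,\varphi)$-$\eta$-monotone operators. Following the work of Sahu et al. [17], Bhat and Zahoor [3] carried this definition to the semi-inner product spaces of Lumer [13] and Giles [6]. In [3, 14] a suitable $\varphi$ is assumed to be given. We ask when it exists:

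*In which semi-inner product spaces is every injective bounded linear operator $(H,\varphi)$-monotone?*

The generalized adjoint $A^+$ of Koehler [11] does not settle this. It gives $[x,A^+Ax]\ge0$, whereas monotonicity requires the operator in the first argument.

Kakutani [9] proved that a normed space of dimension at least three is an inner product space if all its planes are ranges of norm-one projections. More recently, Ivanov, Mamaev and Nordskova [7] proved that an open set of such subspaces forces the norm to be locally Euclidean or cylindrical; they attribute the smooth, strictly convex case to Calvert. These are the closest results known to us. They do not apply directly, since an injective operator has no kernel to project onto. In the isomorphic direction, linear regularization in Banach spaces was studied in [1, 15], and the preprint [20] relates uniform resolvent bounds to projection constants inside operator ranges. Our question depends on the particular norm, and its answer can change under an arbitrarily small renorming.

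Motivated by these works, we answer the question for separable, reflexive, smooth and strictly convex spaces. The unit sphere must coincide with an ellipsoid in a weak neighbourhood of the origin, and this is also sufficient (Theorem 3.3). The answer is the same for linear and for nonlinear Lipschitz $\varphi$, and it includes spaces that are not Hilbert spaces. The main step, Lemma 3.2, starts from much less than the hypothesis of [7]: each subspace in an open set is only known to be *contained in some proper* contractively complemented subspace.

In Section 4 we show that strict convexity is needed, and we compute what the mapping $\eta$ adds in $l^p$ and $L^p$. Section 5 treats iterative algorithms.

## 2. Preliminaries and Basic Results

Throughout, $X$ is a real, separable, infinite-dimensional, reflexive and smooth Banach space. Its semi-inner product is $[x,y]=\langle x,Jy\rangle$, where $J$ is the normalized duality mapping. Recall that $J$ is homogeneous, surjective and norm-to-weak continuous, and is the Gâteaux derivative of $\frac12\|\cdot\|^2$.

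An *operator* is bounded and linear, and $f\otimes v$ is the operator $x\mapsto f(x)v$. A *plane* is a two-dimensional subspace. A subspace is *1-complemented* if it is the range of a linear projection of norm at most one.

We write $\mathcal A$ for the norm closure of the finite-rank operators on $X$. For $l^p$ and $L^p$ this is the space of all compact operators. A property holds for *generic* $A\in\mathcal A$ if it holds outside a meagre set.

**Definition 2.1.** *(Bhat and Zahoor [3], Luo and Huang [14])* Let $\eta:X\times X\to X$. A mapping $T:X\to X$ is *$\gamma$-strongly $\eta$-monotone*, $\gamma>0$, if
$$[Tx-Ty,\eta(x,y)]\ge\gamma\|x-y\|^2,\quad\forall x,y\in X,$$
and *$\eta$-monotone* if this holds with $\gamma=0$. Given $H,\varphi:X\to X$, an operator $A$ is *$(H,\varphi)$-$\eta$-monotone* if $\varphi\circ A$ is $\eta$-monotone and $(H+\varphi\circ A)(X)=X$. When $\eta(x,y)=x-y$, the letter $\eta$ is omitted.

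As in [3], we always assume that $\|\eta(x,y)\|\le\tau\|x-y\|$ and that $H$ is $\delta$-Lipschitz and $\gamma$-strongly $\eta$-monotone. We put
$$\kappa=\delta\tau/\gamma,$$
so that $\kappa\ge1$. We also write $\operatorname{Ker}\varphi=\varphi^{-1}(0)$.

**Definition 2.2.** A mapping $\varphi:X\to X$ is *Hölder at the origin* if, for some $n\in\mathbb N$, we have $\|\varphi(u)\|\le n\|u\|^{1/n}$ whenever $\|u\|<1/n$.

Every Lipschitz mapping with $\varphi(0)=0$ has this property. The existence and convergence theorems of [3] use additive Lipschitz mappings with trivial kernel, that is, injective operators.

**Definition 2.3.** A *weak cone* is a set
$$\Gamma=\{x\in X:\ |h_i(x)|\le\varepsilon\|x\|,\ 1\le i\le r\},\qquad h_i\in X^*,\ \varepsilon>0.\tag{2.1}$$
The space $X$ is *ellipsoidal at infinity* if its norm agrees with an equivalent inner product norm on some weak cone. Equivalently, the two unit spheres coincide in a weak neighbourhood of the origin.

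If $S_1,\dots,S_m$ have finite rank and $\varepsilon>0$, then $\{x:\max_i\|S_ix\|\le\varepsilon\|x\|\}$ contains a weak cone.

**Example 2.4.** Let $|\cdot|$ be the norm of $l^2$. Let $\chi$ be an even $C^2$ function with $\chi=0$ on $[-\frac12,\frac12]$ and $\chi(1)=1$. The function $G(x)=|x|^2\chi(x_1/|x|)$, $G(0)=0$, has a Lipschitz gradient. So for small $t>0$, the formula $\|x\|^2=|x|^2+tG(x)$ defines a uniformly convex, 2-uniformly smooth norm that is ellipsoidal at infinity. It is not an inner product norm, since two quadratic forms that agree on an open set are equal.

**Lemma 2.5.** *Let $A$ be $(H,\varphi)$-$\eta$-monotone with $\varphi(0)=0$, and put $T=\varphi\circ A$.*

*(i) For every Lipschitz, strongly $\eta$-monotone $H'$, the mapping $H'+T$ is bijective. In particular, an $(H,\varphi)$-monotone operator is $(I,\varphi)$-monotone.*

*(ii) For $\rho>0$, the mapping $R_\rho=(H+\rho T)^{-1}\circ H$ is $\kappa$-Lipschitz, its fixed points are the zeros of $T$, and*
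$$\|x-R_\rho x\|\le\frac{\tau\rho}{\gamma}\|Tx\|,\qquad\|T(R_\rho x)\|\le\frac{\delta(1+\kappa)}{\rho}\|x\|.\tag{2.2}$$

*Proof.* (i) The mappings $H_t=(1-t)H+tH'$, $0\le t\le1$, are strongly $\eta$-monotone with a common constant $\gamma'$. As in [3, Lemma 2.18], pairing with $\eta(x,y)$ gives
$$\gamma'\|x-y\|\le\tau\|(H_t+T)x-(H_t+T)y\|.$$
Suppose that $H_t+T$ is onto and $|s-t|\,\tau\operatorname{Lip}(H'-H)<\gamma'$. For each $u$, the mapping
$$x\mapsto(H_t+T)^{-1}\big(u-(s-t)(H'-H)x\big)$$
is a strict contraction, so $H_s+T$ is onto. Finitely many steps lead from $t=0$ to $t=1$.

(ii) Taking $H'=H/\rho$ shows that $H+\rho T$ is bijective. Its inverse is $\tau/\gamma$-Lipschitz by the same pairing. The assertions now follow from the identities $x=(H+\rho T)^{-1}(Hx+\rho Tx)$ and $\rho T(R_\rho x)=Hx-H(R_\rho x)$. □

The next lemma belongs to the theory of nonexpansive retracts and optimal sets; see Bruck [4] and Beauzamy and Maurey [2]. We include a proof.

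**Lemma 2.6.** *Let $X$ be strictly convex and let $N$ be a subspace. Let $\widehat N$ be the set of common fixed points of all nonexpansive mappings $R:X\to X$ that fix $N$ pointwise. Then $\widehat N$ is the smallest 1-complemented subspace containing $N$. Consequently, intersections of 1-complemented subspaces are 1-complemented.*

*Proof.* By strict convexity, $\widehat N$ is closed and convex. The family of mappings in question is stable under $R\mapsto t^{-1}R(t\,\cdot)$, $t\ne0$. Hence $\widehat N$ is a subspace. Put
$$E=\{e:\ [e,z]=0,\ \forall z\in\widehat N\}.$$
For $R$ in the family, $z\in\widehat N$ and $t\ne0$, we have
$$\|z+tRx\|=|t|\,\|Rx-R(-z/t)\|\le\|z+tx\|.$$
Differentiating the squares at $t=0$ gives $Rx-x\in E$.

Given $x$, let $y$ be the unique element of least norm in $x+E$. Since $Ry\in x+E$ and $\|Ry\|\le\|y\|$, we get $Ry=y$ for every $R$ in the family. Thus $X=\widehat N+E$. The inequality $\|z\|^2=[z+e,z]\le\|z+e\|\|z\|$ shows that the sum is direct and that the projection onto $\widehat N$ has norm at most one.

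Finally, every projection of norm at most one whose range contains $N$ belongs to the family, so its range contains $\widehat N$. □

**Lemma 2.7.** *(Kakutani [9]; see [16, Theorem 3.1]) A real Banach space of dimension at least three in which every plane is 1-complemented is a Hilbert space.*

**Lemma 2.8.** *Let $N$ be a closed subspace of dimension at least three, all of whose planes are 1-complemented in $X$. Then $N$ is a Hilbert space and $J|_N:N\to X^*$ is linear.*

*Proof.* By Lemma 2.7, the norm of $N$ comes from an inner product $(\cdot|\cdot)$. Let $Q$ be a norm-one projection onto a plane $L\subset N$, and let $y\in L$. The functional $x\mapsto(Qx|y)$ has norm at most $\|y\|$ and takes the value $\|y\|^2$ at $y$. By smoothness it equals $Jy$. So $J$ is linear on every plane of $N$. □

**Lemma 2.9.** *A generic $A\in\mathcal A$ is injective. For each weak cone $\Gamma$, we have $\operatorname{Ker}A\subset\Gamma$ on a dense open subset of $\mathcal A$.*

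*Proof.* For $h\in X^*$ and $\varepsilon>0$, the set $\{A\in\mathcal A:\operatorname{dist}(h,A^*X^*)<\varepsilon\}$ is open. To see that it is dense, let $A$ have finite rank, and choose $g\in\operatorname{Ker}A^*$ and $v$ with $g(v)=1$. Then $(A+t\,h\otimes v)^*g=th$ for every $t$.

For $A$ in this set, $|h(x)|\le\varepsilon\|x\|$ on $\operatorname{Ker}A$. Finite intersections give the second assertion. Intersecting over a dense sequence of $h$ and over $\varepsilon=1/k$ gives the first. □

We fix a dense sequence $(g_j)$ in $X^*$.

**Definition 2.10.** A *decomposition* of $X$ is a sequence $0=P_0,P_1,P_2,\dots$ of projections of strictly increasing finite rank, with $P_iP_j=P_{\min(i,j)}$ and $P_jx\to x$ for all $x$. We write $\Delta_j=P_j-P_{j-1}$. The decomposition is *adapted* to an operator $A$ if
$$A^*g_j\in P_j^*X^*\subset A^*X^*,\quad\forall j\ge1.$$

By reflexivity, $P_j^*\to I$ strongly, and $A^*X^*$ is dense whenever $A$ is injective. The next two lemmas use two standard devices: multipliers of decompositions (see [10]) and perturbation of finite-rank projections (see [8]).

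**Lemma 2.11.** *Let $(P_j)$ be adapted to $A$. Then there are an injective operator $\varphi$ and numbers $1\ge\beta_1>\beta_2>\dots\to0$ such that*
$$\varphi A=\sum_{j\ge1}\beta_j\Delta_j=\sum_{j\ge1}(\beta_j-\beta_{j+1})P_j.\tag{2.3}$$
*For every $\rho\ge0$, the operator $I+\rho\varphi A$ is invertible and*
$$\|(I+\rho\varphi A)^{-1}\|\le\sup_{j\ge0}\|I-P_j\|.\tag{2.4}$$
*If this supremum is $1$, then $A$ is $(I,\varphi)$-monotone.*

*Proof.* Since $\Delta_j^*X^*\subset A^*X^*$, we can write $\Delta_j=\psi_jA$ with operators $\psi_j:X\to\Delta_jX$. Choose the $\beta_j$ so that $\beta_j\|\psi_j\|\le4^{-j}$, and choose unit vectors $u_j\in\Delta_jX$. Let $(w_j)$ run through a countable dense subset of the unit ball of $\operatorname{Ker}A^*$, taking each value infinitely often. Then
$$\varphi v=\sum_{j\ge1}\big(\beta_j\psi_jv+2^{-j}w_j(v)u_j\big)$$
satisfies (2.3).

Suppose that $\varphi v=0$. Applying $\Delta_j$ shows that each term vanishes, so $|w_j(v)|\le2^{-j}\|v\|$. Because of the repetitions, $w_j(v)=0$ for all $j$. Hence $v=\lim_kAx_k$ for some sequence $(x_k)$, and $\psi_jv=0$ for all $j$. Therefore $P_jx_k\to0$ for each $j$, and
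$$g_j(v)=\lim_k(A^*g_j)(P_jx_k)=0.$$
Thus $v=0$.

Put $m_0=0$ and $m_j=(1+\rho\beta_j)^{-1}$. Checking on each $\Delta_kX$, we find
$$(I+\rho\varphi A)^{-1}=\sum_{j\ge0}(m_{j+1}-m_j)(I-P_j).$$
This is a convex combination, which gives (2.4). If $\|I-P_j\|\le1$ for all $j$, then $[P_jx,x]\ge0$, and $\varphi A$ is monotone by (2.3). □

**Lemma 2.12.** *Let $(P_k)$ be a decomposition, let $A$ be injective, and let $\varepsilon_k>0$ be summable. Then there are integers $n_1<n_2<\cdots$ and a decomposition $(P_j')$ adapted to $A$ such that*
$$P_j'X=P_{n_j}X,\qquad\|\Delta_k(P_j'-P_{n_j})\|\le\varepsilon_k,\quad\forall j,k\ge1.\tag{2.5}$$

*Proof.* Start with $P_0'=0$ and $n_0=0$. Given $P_{j-1}'$, put
$$F=(P_{j-1}')^*X^*+\mathbb RA^*g_j\subset A^*X^*.$$
A basis $(f_i)$ of $F$ has biorthogonal vectors $e_i$ in some $P_{k_0}X$. Put $\Pi=\sum f_i\otimes e_i$. Since $\Delta_k\Pi=0$ for $k>k_0$ and $\|\Pi(I-P_n)\|\to0$, we can choose $n=n_j>\max(k_0,n_{j-1})$ with $\|\Delta_k\Pi(I-P_n)\|<\varepsilon_k$ for all $k$.

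As $A^*X^*$ is dense, there are operators $S_0:X\to P_nX$, arbitrarily close to $P_n$, whose adjoints have range in $A^*X^*$. Then $S=(S_0|_{P_nX})^{-1}S_0$ is a projection onto $P_nX$ with the same two properties. Put
$$P_j'=(I-\Pi)S+\Pi.$$
This is a projection onto $P_nX$, and $\Pi P_j'=\Pi$. Hence $F\subset(P_j')^*X^*\subset A^*X^*$. Moreover,
$$P_j'-P_n=(I-\Pi)(S-P_n)+\Pi(I-P_n).$$
So (2.5) holds for $k\le n$ when $S$ is close enough to $P_n$, and it is trivial for $k>n$.

The ranges of the $P_j'$ increase and have dense union, their kernels decrease, and $\|P_j'-P_{n_j}\|\le\sum\varepsilon_k$. Thus they form a decomposition. □

## 3. Formulation of the Problem and Existence of Solution

Given an injective operator $A$ on $X$, we consider the following problem: Find $H$, and $\varphi$ Hölder at the origin, such that
$$\operatorname{Ker}\varphi=\{0\}\quad\text{and}\quad A\text{ is }(H,\varphi)\text{-monotone}.\tag{3.1}$$

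**Some Special Cases and Variants:**

**Case I:** If $A$ is invertible, then $H=I$, $\varphi=A^{-1}$ is a solution. If $X$ is a Hilbert space and $A$ has dense range, then $H=I$, $\varphi=A^*$ is a solution.

**Case II:** If no continuity is required, one can always take $\varphi=A^{-1}$ on $AX$ and $\varphi=I$ elsewhere.

**Case III:** Suppose that $X$ is strictly convex and that $A$ need not be injective. By Lemmas 2.5 and 2.6, (3.1) forces $\operatorname{Ker}A$ to be 1-complemented. By Lemma 2.7, solvability for all operators then forces $X$ to be a Hilbert space.

For an operator $A$, let $\mathcal N(A)$ be the convex set of nonexpansive mappings $R:X\to X$ such that, for some $n\in\mathbb N$,
$$\|x-Rx\|\le n\|Ax\|^{1/n}\quad\text{whenever }\|Ax\|<1/n.\tag{3.2}$$
These mappings fix $\operatorname{Ker}A$ pointwise. Let $Z_A$ be the set of their common fixed points. It is closed. It is also stable under scalar multiplication, because $\mathcal N(A)$ is stable under $R\mapsto t^{-1}R(t\,\cdot)$.

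We need two technical lemmas.

**Lemma 3.1.** *Let $X$ be strictly convex and let $K$ be a compact subset of its unit sphere. Suppose that $\{A\in\mathcal A:K\cap Z_A=\emptyset\}$ is not meagre. Then there is a nonempty open set $\mathcal O\subset\mathcal A$ such that $K\cap\widehat{\operatorname{Ker}A}=\emptyset$ for all $A\in\mathcal O$.*

*Proof.* Let $\mathcal E_n$ be the set of $A\in\mathcal A$ for which some nonexpansive $R$ satisfies (3.2) with this $n$, together with
$$[Rw,w]\le1-1/n,\quad\forall w\in K.\tag{3.3}$$

Each $\mathcal E_n$ is closed. Indeed, let $A_k\to A$, where $A_k\in\mathcal E_n$ has the corresponding mapping $R_k$. Since $\|R_kx\|\le\|x\|$, we may define $Rx$ as the weak limit of $R_kx$ along a fixed free ultrafilter. By weak lower semicontinuity of the norm, $R$ is nonexpansive and satisfies (3.2) for $A$. Condition (3.3) also passes to weak limits.

Now let $K\cap Z_A=\emptyset$. For $R\in\mathcal N(A)$ and $w\in K$, we have $\|Rw\|\le1$. Hence $[Rw,w]\le1$, and by strict convexity equality holds only if $Rw=w$. By compactness, there are finitely many members of $\mathcal N(A)$ with no common fixed point in $K$. For their average $R$, the continuous function $w\mapsto[Rw,w]$ is less than $1$ on $K$. So $A\in\mathcal E_n$ for large $n$.

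It follows that some $\mathcal E_n$ has nonempty interior $\mathcal O$. For $A\in\mathcal O$, the corresponding $R$ fixes $\operatorname{Ker}A$ pointwise and fixes no point of $K$. □

**Lemma 3.2.** *Let $X$ be strictly convex, and suppose that $\{A\in\mathcal A:Z_A\ne X\}$ is not meagre. Then there are a finite-dimensional subspace $W$ and a weak cone $\Gamma$ such that $W\cap\Gamma=\{0\}$ and $W+L$ is 1-complemented for every plane $L\subset\Gamma$.*

*Proof.* If $Z_A\ne X$, then $Z_A$ omits a point of a fixed countable dense subset of the unit sphere. So Lemma 3.1 applies to some singleton $K$. It gives a nonempty open set $\mathcal O$ on which $\widehat{\operatorname{Ker}A}\ne X$.

Since $\mathcal O$ contains a finite-rank operator, there are vectors $v_1,\dots,v_m$ for which the open set
$$U=\Big\{\mathbf f=(f_1,\dots,f_m)\in(X^*)^m:\ \sum f_i\otimes v_i\in\mathcal O\Big\}$$
is nonempty. With $N_{\mathbf f}=\bigcap_i\operatorname{Ker}f_i$, we have
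$$\widehat{N_{\mathbf f}}\ne X,\quad\forall\,\mathbf f\in U.\tag{3.4}$$
Let $\mathcal S$ be the family of finite-dimensional subspaces contained in some $N_{\mathbf f}$, $\mathbf f\in U$. We claim that
$$\dim(\widehat S/S)<m,\quad\forall S\in\mathcal S.\tag{3.5}$$

Suppose otherwise, with $S\subset N_{\mathbf f}$. Choose $x_1,\dots,x_m\in\widehat S$ independent modulo $S$, and functionals $q_i$ that vanish on $S$ and are biorthogonal to the $x_j$. For small $t\ne0$, the tuple $\mathbf f'=(f_i+tq_i)$ lies in $U$ and the matrix $(f_i'(x_j))$ is invertible. Hence $X=N_{\mathbf f'}+\widehat S$. But $S\subset N_{\mathbf f'}$, so both summands lie in $\widehat{N_{\mathbf f'}}$. This contradicts (3.4) and proves (3.5).

Choose $S_0\in\mathcal S$ for which $d=\dim(\widehat{S_0}/S_0)$ is largest, and choose $\mathbf f\in U$ with $S_0\subset N_{\mathbf f}$. Put $W=\widehat{S_0}$, and let $\Pi$ be a bounded projection onto $W$. For small $\varepsilon>0$, take a weak cone $\Gamma$ on which
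$$\|\Pi x\|\le\tfrac12\|x\|,\qquad|f_i(x)|\le\varepsilon\|x\|\quad(1\le i\le m).$$
Clearly $W\cap\Gamma=\{0\}$.

Let $L\subset\Gamma$ be a plane. For $s\in S_0$ and $l\in L$,
$$|f_i(s+l)|\le\varepsilon\|l\|\le2\varepsilon\|(I-\Pi)l\|\le2\varepsilon\|I-\Pi\|\,\|s+l\|.$$
Subtract from each $f_i$ a norm-preserving extension of $f_i|_{S_0+L}$. If $\varepsilon$ is small enough, independently of $L$, the resulting tuple lies in $U$. Thus $S_0+L\in\mathcal S$.

The space $\widehat{S_0+L}$ contains $W+L$. Since $W\cap L=\{0\}$, the subspace $S_0+L$ already has codimension $d$ in $W+L$. By the maximality of $d$, we get $W+L=\widehat{S_0+L}$, which is 1-complemented. □

**Theorem 3.3.** *Let $X$ be a real, separable, infinite-dimensional Banach space that is reflexive, smooth and strictly convex. Then the following statements are equivalent:*

*(i) Every injective operator on $X$ is $(I,\varphi)$-monotone for some injective operator $\varphi$.*

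*(ii) Problem (3.1) has a solution for every injective operator on $X$.*

*(iii) The injective $A\in\mathcal A$ for which (3.1) has a solution form a non-meagre set.*

*(iv) The set $\{A\in\mathcal A:Z_A=\{0\}\}$ is not meagre.*

*(v) $X$ is ellipsoidal at infinity.*

*Proof.* (i)$\Rightarrow$(ii) is clear, and (ii)$\Rightarrow$(iii) follows from Lemma 2.9 and Baire's theorem.

(iii)$\Rightarrow$(iv). Let $A$ be injective and satisfy (3.1). By Lemma 2.5, the mapping $(I+\varphi\circ A)^{-1}$ belongs to $\mathcal N(A)$ and fixes only the origin.

(iv)$\Rightarrow$(v). Take $W$ and $\Gamma$ from Lemma 3.2. Apply Lemma 3.1 to the unit sphere of $W$, and then apply Lemma 2.9. This gives a nonempty open set $\mathcal O\subset\mathcal A$ such that
$$W\cap\widehat{\operatorname{Ker}A}=\{0\},\qquad\operatorname{Ker}A\subset\Gamma,\quad\forall A\in\mathcal O.$$
For $A\in\mathcal O$ and a plane $L\subset\operatorname{Ker}A$, we therefore have
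$$L=(W+L)\cap\widehat{\operatorname{Ker}A}.$$
So $L$ is 1-complemented by Lemma 2.6. By Lemma 2.8, for every finite-rank $A\in\mathcal O$,
$$\operatorname{Ker}A\text{ is a Hilbert space on which }J\text{ is linear}.\tag{3.6}$$

It remains to glue these linear mappings together. Fix a finite-rank $A\in\mathcal O$ and write $X=N\oplus E$, where $N=\operatorname{Ker}A$. Let $\Pi$ be the projection onto $N$ along $E$. There is $\theta>0$ such that $A(I-S\Pi)\in\mathcal O$ for every operator $S:N\to E$ with $\|S\|<2\theta$. The kernel of $A(I-S\Pi)$ contains $\{z+Sz:z\in N\}$. By (3.6), $J$ is linear on each of these subspaces.

For $z\in N$ and $e\in E$, put $\Lambda(z,e)=J(z+e)-Jz$. Let $z_1,z_2\in N$ be orthonormal, and let $e_1,e_2\in E$ have norm less than $\theta$. Taking $S=(\cdot|z_1)e_1+(\cdot|z_2)e_2$, we obtain
$$\Lambda(z_1+z_2,e_1+e_2)=\Lambda(z_1,e_1)+\Lambda(z_2,e_2).\tag{3.7}$$
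The choices $(e_1,e_2)=(e,0)$ and $(0,e)$ give
$$\Lambda(z_1,e)=\Lambda(z_1+z_2,e)=\Lambda(z_2,e),\qquad\|e\|<\theta.\tag{3.8}$$
Any two unit vectors of $N$ are orthogonal to a common third one. Hence, for $\|e\|<\theta$, the value $\lambda(e)=\Lambda(z,e)$ does not depend on the unit vector $z\in N$.

By (3.7) and (3.8), $\lambda(e_1+e_2)=\lambda(e_1)+\lambda(e_2)$ whenever all three arguments have norm less than $\theta$. Also, $\lambda$ is bounded. So $e\mapsto2^k\lambda(2^{-k}e)$, with $k$ large, extends $\lambda$ to a linear mapping $E\to X^*$. Define the operator $D:X\to X^*$ by $D(z+e)=Jz+\lambda(e)$. By homogeneity, $J=D$ on the open cone
$$V=\{z+e:\ \|e\|<\theta\|z\|\}.$$

Thus $\|x\|^2$ agrees on $V$ with the continuous quadratic form $q(x)=\langle x,Dx\rangle$. For $x\in V$ and $v\ne0$, the function $t\mapsto\|x+tv\|^2$ is strictly convex. Near $t=0$ it is a polynomial of degree at most two in which $t^2$ has coefficient $q(v)$. Hence $q(v)>0$, and $\sqrt q$ is an inner product norm.

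This norm is continuous and equals $\|\cdot\|$ on the closed finite-codimensional subspace $N$. It is therefore complete, and so equivalent to $\|\cdot\|$. Finally, $V\cup\{0\}$ contains a weak cone, because $I-\Pi$ has finite rank.

(v)$\Rightarrow$(i). Let the norm agree with that of an equivalent inner product $(\cdot|\cdot)$ on the weak cone (2.1), and let $A$ be injective. Choose strictly increasing nonzero finite-dimensional subspaces $F_j\subset A^*X^*$ with
$$A^*g_j\in F_j,\qquad\operatorname{dist}(h_i,F_1)<\varepsilon/2\quad(1\le i\le r).$$
Let $Q_j$ be the orthogonal projection onto $N_j=\bigcap_{f\in F_j}\operatorname{Ker}f$. Since $\bigcap_jN_j=\{0\}$, the projections $P_j=I-Q_j$ form a decomposition, and it is adapted to $A$.

Every nonzero $z\in N_j$ is an interior point of $\Gamma$, so $Jz=(\cdot|z)$. Hence
$$\|Q_jx\|^2=(x|Q_jx)=[x,Q_jx]\le\|x\|\,\|Q_jx\|.$$
Thus $\|I-P_j\|\le1$, and Lemma 2.11 gives (i). □

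Outside the isomorphism class of Hilbert space, even the requirement $\operatorname{Ker}\varphi=\{0\}$ can be dropped from the negative result.

**Theorem 3.4.** *Let $X$ be as in Theorem 3.3 and not isomorphic to a Hilbert space. Then a generic $A\in\mathcal A$ is injective and satisfies $Z_A=X$. For such an $A$, let $\varphi$ be Hölder at the origin. If $A$ is $(H,\varphi)$-monotone, or $(H,\varphi)$-$\eta$-monotone with $\kappa=1$, then $\varphi\circ A=0$.*

*Proof.* Suppose that $Z_A\ne X$ on a non-meagre set, and take $W$ and $\Gamma$ from Lemma 3.2. The cone $\Gamma$ contains a closed subspace $N$ of finite codimension.

Every plane of $Y=(W+N)/W$ has the form $(W+L)/W$ for a plane $L\subset N$. A norm-one projection onto $W+L$ fixes $W$, so it induces a norm-one projection of $Y$ onto this plane. By Lemma 2.7, $Y$ is a Hilbert space. Since $N$ is isomorphic to $Y$, the space $X$ is isomorphic to a Hilbert space, a contradiction.

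Injectivity is generic by Lemma 2.9. For the last assertion, Lemma 2.5 provides a member of $\mathcal N(A)$ whose fixed points are the zeros of $\varphi\circ A$. □

If $\varphi$ is Lipschitz, then $tI+\varphi\circ A$ is onto for large $t$, so the range condition holds with $H=tI$. Subtracting $\varphi(0)$, we see that in Theorem 3.4 every monotone $\varphi\circ A$ with $\varphi$ Lipschitz is constant. For the model spaces of [3], this gives the following.

**Corollary 3.5.** *Let $X=l^p$ or $L^p[0,1]$, where $1<p<\infty$ and $p\ne2$. A generic compact operator $A$ on $X$ is injective, and every Lipschitz mapping $\varphi$ for which $\varphi\circ A$ is monotone is constant on $AX$.*

## 4. The Roles of Strict Convexity and of $\eta$

The standing assumption in [3] is 2-uniform smoothness. We first show that it cannot replace strict convexity in Theorems 3.3 and 3.4.

**Theorem 4.1.** *Let $2<p<\infty$ and $0<\varepsilon\le1$. There is a 2-uniformly smooth norm $\|\cdot\|'$ on $l^p$, with $\|x\|'\le\|x\|_p\le(1+\varepsilon)\|x\|'$, in which every injective operator is $(I,\varphi)$-monotone for some injective operator $\varphi$.*

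*Proof.* Let $B$ be the unit ball of $l^p$ and let $P_k$ be the coordinate projections. Define $\|\cdot\|'$ by its unit ball
$$B'=B+K,\qquad K=\{u:\ |u_k|\le2^{-k}\varepsilon,\ \forall k\ge1\}.$$
The set $K$ is compact, and $B\subset B'\subset(1+\varepsilon)B$.

Let $x=b+u$ be a boundary point of $B'$, with $b\in B$ and $u\in K$. A functional supporting $B'$ at $x$ also supports $B$ at $b$. Hence $\|b\|_p=1$, and $f=Jb$ satisfies $f(x)=\sup_{B'}f\ge1$.

For $y_0\in\operatorname{Ker}f$, the smoothness inequality [3, Example 2.7] gives $\|b+y_0\|_p\le r:=1+\frac{p-1}2\|y_0\|_p^2$. Thus $x+y_0\in rB+K\subset rB'$. Now let $\|y\|_p\le\frac12$, and write $y=tx+y_0$ with $y_0\in\operatorname{Ker}f$. Then $|t|\le\|y\|_p$ and $\|y_0\|_p\le3\|y\|_p$, so
$$\|x\pm y\|'=(1\pm t)\Big\|x\pm\frac{y_0}{1\pm t}\Big\|'\le1\pm t+9(p-1)\|y\|_p^2.$$
Adding the two inequalities proves 2-uniform smoothness.

Given an injective $A$, apply Lemma 2.12 in the original norm with $\varepsilon_k=2^{-k-1}\varepsilon$. For $x\in B'\subset2B$ and $n=n_j$, (2.5) gives $(P_n-P_j')x\in P_nK$. Therefore
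$$(I-P_j')x=(I-P_n)x+(P_n-P_j')x\in B+(I-P_n)K+P_nK=B'.$$
So $\|I-P_j'\|'\le1$, and Lemma 2.11 applies in the new norm. □

We now keep the usual norms and allow a general $\eta$. Let $\mathbf Eg=\int_0^1g$, regarded as a constant function. Franchetti [5] proved that
$$C_p:=\|I-\mathbf E\|_{L^p\to L^p}=\max_{0\le a\le1}\big(a^{p-1}+(1-a)^{p-1}\big)^{\frac1p}\big(a^{\frac1{p-1}}+(1-a)^{\frac1{p-1}}\big)^{1-\frac1p}.$$
This number exceeds $1$ for $p\ne2$. The lower bound below adapts to nonlinear resolvents an argument of Shargorodsky and Sharia [19] for compact linear perturbations of the identity.

**Theorem 4.2.** *Let $1<p<\infty$ and $\varepsilon>0$.*

*(i) Every injective operator on $l^p$ is $(I,\varphi)$-$\eta$-monotone, for some $\eta$ and some injective operator $\varphi$, with $\kappa\le1+\varepsilon$. On $L^p[0,1]$ the same holds with $\kappa\le C_p+\varepsilon$.*

*(ii) If $p\ne2$, then for a generic compact operator on $l^p$ the value $\kappa=1$ is impossible for all $H$, all $\eta$, and all $\varphi$ that are Hölder at the origin with trivial kernel.*

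*(iii) If an injective compact operator $A$ on $L^p[0,1]$ is $(H,\varphi)$-$\eta$-monotone, where $\varphi$ is continuous with trivial kernel, then $\kappa\ge C_p$.*

*Proof.* (i) On $l^p$ use the coordinate projections, for which $\|I-P_k\|=1$. On $L^p$ use the dyadic conditional expectations. There $I-P_k$, $k\ge1$, is an $l^p$-sum of copies of $I-\mathbf E$, so it has norm $C_p$.

Let $C=1+\varepsilon$ or $C=C_p+\varepsilon$, respectively. Lemmas 2.12 and 2.11 give an injective operator $\varphi$ with $\|(I+\rho\varphi A)^{-1}\|\le C$ for all $\rho\ge0$.

For $v\ne0$, the ray $\{v+\rho\varphi Av:\rho\ge0\}$ therefore misses the open ball of radius $\|v\|/C$. By separation, there is a norm-one functional $f_v$ with $f_v(v)\ge\|v\|/C$ and $f_v(\varphi Av)\ge0$. Choose $\omega(v)$ with $J\omega(v)=\|v\|f_v$, and put $\omega(0)=0$. Then $\eta(x,y)=\omega(x-y)$ has the required properties, with $\tau=\delta=1$ and $\gamma=1/C$.

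(ii) This follows from Theorem 3.4.

(iii) The mapping $T=\varphi\circ A$ takes weakly convergent sequences to norm convergent ones, and it vanishes only at $0$. Let $R_\rho$ be as in Lemma 2.5, and put $u_\rho=R_\rho\mathbf 1$. This family is bounded, and $Tu_\rho\to0$ as $\rho\to\infty$ by (2.2). Hence $u_\rho\to0$ weakly.

Let $\xi\in L^p$ have mean zero, and put $\xi_n(t)=\xi(2^nt\bmod1)$. Then $\xi_n\to0$ weakly. For fixed $\rho$, (2.2) gives $\|R_\rho\xi_n-\xi_n\|\to0$. Therefore
$$\limsup_n\|u_\rho-\xi_n\|\le\kappa\|\mathbf 1-\xi\|.$$

Let $M_n$ be the average of the translations by multiples of $2^{-n}$ modulo $1$. It has norm one and fixes $\xi_n$. Also $M_nu\to\mathbf Eu$ for all $u$, since equality holds eventually for dyadic step functions. Applying $M_n$ to $u_\rho-\xi_n$, we obtain
$$\|\mathbf Eu_\rho-\xi\|\le\kappa\|\mathbf 1-\xi\|.$$
Letting $\rho\to\infty$ gives $\|\xi\|\le\kappa\|\mathbf 1-\xi\|$. Thus $\|g-\mathbf Eg\|\le\kappa\|g\|$ whenever $g$ has mean one, and hence for all $g$ by homogeneity and density. So $\kappa\ge C_p$. □

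## 5. Iterative Algorithm and Convergence Criteria

Let $A$ be injective and let $b=Ax^*$. The results of Section 3 also apply to methods for solving $Ax=b$ in which $\varphi$ changes at every step.

**Iterative Algorithm 5.1.** *Given $x_0\in X$ and mappings $\varphi_n:X\to X$ that are Hölder at the origin, compute*
$$x_{n+1}=x_n-\varphi_n(Ax_n-b),\qquad n=0,1,2,\dots$$
*The algorithm is called nonexpansive if every $I-\varphi_n\circ A$ is nonexpansive.*

In a Hilbert space, Landweber's choice $\varphi_n=A^*/\|A\|^2$ is nonexpansive.

**Theorem 5.2.** *Let $X$ be as in Theorem 3.3.*

*(i) Suppose that $X$ is ellipsoidal at infinity and that $A$ is injective. Then there is an operator $\varphi$ with the following property. If $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$, then Algorithm 5.1 with $\varphi_n=\alpha_n\varphi$ is nonexpansive and converges strongly to $x^*$, for all $x_0$ and $x^*$.*

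*(ii) Suppose that $X$ is not ellipsoidal at infinity. Then a generic $A\in\mathcal A$ is injective and admits a vector $w\ne0$ such that every nonexpansive algorithm started at $x^*+w$ remains there. If $X$ is not isomorphic to a Hilbert space, this holds for every $w$.*

*Proof.* (i) Take $(P_j)$ and $\varphi$ from the proof of (v)$\Rightarrow$(i) in Theorem 3.3. By (2.3),
$$I-\alpha_n\varphi A=(1-\alpha_n\beta_1)I+\alpha_n\sum_{j\ge1}(\beta_j-\beta_{j+1})(I-P_j),$$
which has norm at most one. We have
$$x_{n+1}-x^*=\prod_{k=0}^n(I-\alpha_k\varphi A)(x_0-x^*).$$
On $\Delta_jX$ this product acts as the scalar $\prod_{k\le n}(1-\alpha_k\beta_j)$, which tends to zero. These subspaces have dense span, so $x_n\to x^*$.

(ii) We have $x_{n+1}-x^*=(I-\varphi_n\circ A)(x_n-x^*)$, and $I-\varphi_n\circ A\in\mathcal N(A)$. So the sequence is constant whenever $x_0-x^*\in Z_A$. Now apply Lemma 2.9 and Theorems 3.3 and 3.4. □

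**Corollary 5.3.** *For a generic compact operator on $l^p$ or $L^p[0,1]$, where $1<p<\infty$ and $p\ne2$, every nonexpansive Algorithm 5.1 generates only constant sequences.*

**Remark 5.4.** The convergent methods of Schöpfer, Louis and Schuster [18] update the iterate in the dual space, so they are not of the form considered in Corollary 5.3.

**Remark 5.5.** Two cases are not settled here. We have not classified the norms that satisfy Theorem 3.3(i) without being strictly convex. We also do not know whether a merely continuous $\varphi$ with trivial kernel can make every injective operator on $l^p$ $(H,\varphi)$-monotone. On $L^p[0,1]$, $p\ne2$, it cannot, by Lemma 2.5(i) and Theorem 4.2(iii).
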